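# A SHARP LOWER BOUND ON THE ELASTIC MODE PENALTY PARAMETER FOR A CLASS OF RANDOMLY PERTURBED OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the penalty parameter of the elastic mode must grow when an obstacle problem is discretized on a finite difference grid of width $h$ in dimension $d\ge2$. The obstacle is rigid, the free boundary is smooth, finitely many design variables enter the data affinely, and the objective is convex and strictly decreasing in the gap between membrane and obstacle. The objective is randomly tilted, and the load is randomly perturbed in a fixed finite-dimensional space that satisfies a transversality condition. Arbitrarily small polynomial perturbations of suitable degree suffice. For the penalty parameter $c=sh^{-d}$, we prove that the relaxed subproblem has a KKT point feasible for the original problem with probability at most $Cs+o(1)$. It has an infeasible local minimizer with probability at most $C/s$. The proof rests on showing that the smallest positive gap of the discrete membrane has order $h^{d+1}$ in probability.

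**Key words.** MPCC, elastic mode, exact penalty, obstacle problem, mesh dependence, strict complementarity.

**AMS subject classifications.** 65K10, 90C33, 65N06, 35R35.

## 1. Introduction

The elastic mode solves a mathematical program with complementarity constraints (MPCC) by penalizing the complementarity residual with a weight $c$. Its advantage over smoothing is that a finite $c$ can produce an exactly feasible, strongly stationary point. Anitescu [1] proved global convergence for the optimization of mixed P variational inequalities and verified his assumptions for discretized obstacle problems. By [1, Theorem 2.7], accumulation points are strongly stationary if $c$ is increased only finitely many times. Local exactness is studied in [16], finite convergence in [2], and the genericity of the relevant constraint qualification in [18].

These results concern one fixed discretization. Yet each of the six families in [1, Table 6.1] uses more penalty updates on the finest grid than on the coarsest. Hintermüller, Löbhard, and Tber [10] analyze the same penalty in function space and obtain stationary limits. Mesh-dependent iteration counts for a different method, the primal-dual active set strategy, are studied in [14]. To our knowledge, the growth of the exact penalty parameter under refinement has not been determined.

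In this work we show that, for the class of problems in Section 2, the relaxation becomes exact when $c$ has the order $h^{-d}$ of the number of nodes. If $ch^d\to0$, then with probability tending to one no KKT point of the subproblem is feasible. The bound therefore does not depend on the solver or the starting point. It holds even when the state equation is not relaxed, in which case $c\approx h^{-1}$ already gives the optimal value to within $O(h^2)$.

Error estimates alone give only $c\gtrsim h^{-1}$. As the load varies, about $h^{-d}$ nodes leave the obstacle, and we must show that they do not leave in large groups. The discrete free boundary is located only to within $O(h)$, which is far coarser than the spacing to be resolved. Moreover, we allow only a fixed number of random variables, rather than one per node.

We overcome this with a two-point estimate for ratios of discrete sensitivities that is valid down to the grid scale. It is a discrete relative of the boundary Harnack inequality of De Silva and Savin [8]. Its proof uses the compactness method of Avellaneda and Lin [3], which was applied to rough boundaries in [12]. We combine it with the transversality and second moment method used for projections of measures [11, 15].

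Our differential operator does not depend on the design. The shape optimization examples of [1] thus motivate the question but are not covered by our theorems.

## 2. The Obstacle Problem and Its Elastic Relaxation

In this section we state the model and our assumptions. Smooth means $C^\infty$. The letters $C$ and $\kappa$ denote positive constants that depend only on the data and may change from line to line.

### 2.1. The Continuous Problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain. The design $x$ and the perturbation $a=(a_0,\dots,a_m)$ range over compact boxes $X\subset\mathbb R^n$ and $\mathcal A\subset\mathbb R^{m+1}$ with nonempty interior. We put $p=(x,a)$. We also write $t=a_0$ and $p=(t,p')$. The load is
$$q_p=\bar q_x-\sum_{k=0}^m a_kg_k,\qquad g_0\equiv1 .$$
The gap $u=u_p$ between membrane and obstacle solves
$$u\ge0,\quad q_p-\Delta u\ge0,\quad u\,(q_p-\Delta u)=0\ \text{ in }\Omega,\qquad u=\psi_x\ \text{ on }\partial\Omega. \tag{2.1}$$
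The functions $\bar q_x$, $g_k$, $\psi_x$ are smooth on $\overline\Omega$ and affine in $x$, and $\psi_x>0$ for $x\in X$. This allows both the force and the obstacle to depend affinely on the design.

**B1** For every $p\in X\times\mathcal A$, the contact set $\Lambda_p=\{u_p=0\}$ is a nonempty smooth $d$-dimensional manifold with boundary $\Gamma_p$, and $q_p>0$ on $\Lambda_p$.

Let $D_p=\Omega\setminus\Lambda_p$, and let $\nu$ be the unit normal of $\Gamma_p$ pointing into $D_p$. Define $v^k$ and $\rho^k$ by
$$-\Delta v^k=g_k\ \text{ in }D_p,\qquad v^k=0\ \text{ on }\partial D_p,\qquad \rho^k=\partial_\nu v^k/\partial_\nu v^0\ \text{ on }\Gamma_p. \tag{2.2}$$
The denominator is positive by Hopf's lemma.

**B2** For every $p\in X\times\mathcal A$, the map $(\rho^1,\dots,\rho^m):\Gamma_p\to\mathbb R^m$ has an injective differential at some point.

Section 6 shows that polynomial loads achieve **B2**. We first record that the free boundary depends smoothly on $p$; see [19] for related expansions. Let $\sigma(\xi,p)$ be the signed distance from $\xi$ to $\Gamma_p$, positive in $D_p$.

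LEMMA 2.1. *If the condition in **B1** holds at $\bar p$, then it holds near $\bar p$. For such $p$, the function $\sigma$ is jointly smooth in $(\xi,p)$ near the free boundary, and $u_p(\xi)$ is jointly smooth on $\{\xi\in\overline{D_p}\}$.*

**Proof.** We use the stability theorem for smooth free boundaries ([17]; it also follows from the estimates in [5, 13]). It states that the condition persists near $\bar p$, and that $\Gamma_p$ is the normal graph over $\Gamma_{\bar p}$ of a function $\beta_p$ that depends continuously on $p$ in $C^\infty$.

For a graph $\beta$, solve $\Delta u=q_p$ in the corresponding domain, with $u=0$ on the graph and $u=\psi_x$ on $\partial\Omega$. Let $\mathcal N(\beta,p)$ be the normal derivative on the graph. Pulling back to a fixed domain and using Schauder theory shows that $\mathcal N$ is smooth from $C^{l+1,1/2}\times\mathbb R^{n+m+1}$ to $C^{l,1/2}$ for each $l\ge1$.

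We have $\mathcal N(\beta_p,p)=0$. Since $\nabla u_p=0$ and $D^2u_p=q_p\,\nu\nu^T$ on $\Gamma_p$, the derivative $D_\beta\mathcal N(\beta_p,p)$ is multiplication by the positive function $q_p\,\nu\cdot\bar\nu$. Here $\bar\nu$ is the normal of $\Gamma_{\bar p}$.

Let $e=\beta_{\hat p}-\beta_p$, and let $\|\cdot\|_l$ be the $C^{l,1/2}$ norm. Interpolation gives $\|e\|_{l+1}^2\le C\|e\|_l\|e\|_{l+2}=o(\|e\|_l)$ as $\hat p\to p$. Taylor expansion of $\mathcal N$ then shows that $\beta_p$ is differentiable in every $C^{l,1/2}$, with derivative $-D_p\mathcal N/(q_p\,\nu\cdot\bar\nu)$. This expression is a smooth function of $(\beta_p,p)$ with the loss of one space derivative. Induction gives smoothness in $p$, and the claims follow. $\diamond$

Under **B1**, fix a compact neighborhood $P$ of $X\times\mathcal A$ on which the lemma applies. Extend $u$ smoothly in $(\xi,p)$ from $\overline{D_p}$ across $\Gamma_p$, and call the extension $\tilde u$. Near $\Gamma_p$ we have $\tilde u=\sigma^2\omega$, where $\omega$ is smooth and equals $q_p/2$ on $\Gamma_p$.

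The function $\partial\tilde u/\partial a_k$ solves the Dirichlet problem in (2.2), so we use it to extend $v^k$. Then $\rho^k=v^k/v^0$ is smooth across $\Gamma_p$, and
$$\kappa\sigma_+^2\le u\le C\sigma_+^2\ \text{ in }\Omega,\qquad \partial_t\sigma>0\ \text{ and }\ \rho^k=\frac{\partial_{a_k}\sigma}{\partial_t\sigma}\ \text{ on }\Gamma_p. \tag{2.3}$$
Fix $d_0>0$ so small that the following hold for all $p\in P$. The extensions exist and $\omega>0$ on $\{|\sigma|\le2d_0\}$. The set $\{\sigma\le2d_0\}$ stays away from $\partial\Omega$, and $q_p\ge\kappa$ on it. Finally, $v^0\ge\kappa\sigma$ on $\{0\le\sigma\le2d_0\}$.

### 2.2. The Discrete Problem

For $0<h\le1$, the nodes are the points $i\in\Omega_h=\Omega\cap h\mathbb Z^d$. There are at most $Ch^{-d}$ of them. For $e\in\{\pm e_1,\dots,\pm e_d\}$, let $\theta_{ie}$ be the largest $\theta\le1$ with $[i,i+\theta he)\subset\Omega$. We use the standard difference operator with the symmetric boundary treatment of [9]:
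$$L_hZ(i)=h^{-2}\sum_e\frac{Z(i)-Z(i+\theta_{ie}he)}{\theta_{ie}} .$$
A node is *cut* if some $\theta_{ie}<1$. For smooth $Z$, the error $L_hZ+\Delta Z$ is $O(1)$ at cut nodes and $O(h^2)$ at the others. For $J\subset\Omega_h$, let $\bar J$ consist of $J$ and all its stencil points.

LEMMA 2.2. *Let $\epsilon\ge0$. Suppose that $Z\le\epsilon$ on $\bar J\setminus J$, that $L_hZ\le\epsilon h^{-2}$ at the cut nodes of $J$, and that $L_hZ\le\epsilon$ at its other nodes. Then $Z\le C\epsilon$ on $J$.*

**Proof.** We have $L_h(-|\xi|^2)=\sum_e\theta_{ie}$. The indicator function of $\Omega$ satisfies $L_h1_\Omega\ge0$, and $L_h1_\Omega\ge h^{-2}$ at cut nodes. Compare $Z$ with $\epsilon(C-|\xi|^2+1_\Omega)$ by the discrete maximum principle. $\diamond$

For $w\in\mathbb R^{\Omega_h}$ with boundary values $\psi_x$, write $L_hw+q_p=Aw+q^h(p)$. The matrix $A$ is symmetric positive definite with nonpositive off-diagonal entries. Hence its principal submatrices have nonnegative inverses, and
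$$y=Aw+q^h(p),\qquad y,w\ge0,\qquad y^Tw=0 \tag{2.4}$$
has a unique solution $(Y(p),W(p))$, which is continuous in $p$. The vector $W$ is the least element of $\{w\ge0:Aw+q^h\ge0\}$ [6]. In particular, $W$ is nondecreasing in $t$.

**Definition (admissible set).** A set $I$ of nodes is admissible at $p$ if $\{W>0\}\subset I\subset\{Y=0\}$. For such $I$, let $V^k$ equal $A_{II}^{-1}(g_k)_I$ on $I$ and zero elsewhere. We put $V=V^0$, and $R^k=V^k/V$ on $I$.

Note that $V>0$ on $I$ and $|R^k|\le\|g_k\|_\infty$. The parameters at which $I$ is admissible form a closed polyhedron. On it, $W$ agrees with an affine map whose derivative in $a_k$ is $V^k$.

### 2.3. The Elastic Subproblem

The MPCC that we study is
$$\text{(OBST}_h)\qquad \min\ f_h(x,w)=h^d\sum_{i}f(i,x,w_i)-b^Tx\quad\text{subject to } x\in X\text{ and (2.4).}$$
It is an instance of (OBST) in [1, Section 5] with a rigid obstacle, after reversing signs and eliminating the displacement. Its relaxation is
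$$\text{(OBST}_h(c))\qquad\begin{array}{ll}\min& f_h(x,w)+c\,(\zeta+h^dy^Tw)\\ \text{subject to}& x\in X,\quad \|y-Aw-q^h(x,a)\|_\infty\le\gamma\zeta,\quad y,w,\zeta\ge0.\end{array}$$
The vector $h^dy$ holds the nodal contact forces, so $h^dy^Tw$ approximates the integral of pressure times gap. We have substituted this quantity for the second elastic variable of [1], which does not change the KKT points.

We allow any $\gamma\in[0,h^{-d}]$, and our constants do not depend on $\gamma$. For $\gamma=0$ the state equation is enforced exactly, so our lower bound is not an effect of how that equation is scaled. A point of the relaxation is called *feasible* if it satisfies (2.4).

**B3** The function $f(\xi,x,w)$ is twice continuously differentiable. On $\overline\Omega\times X\times[0,\infty)$ it has bounded first and second derivatives, is convex in $w$, and satisfies $\partial_wf<0$.

**B4** The pair $(a,b)$ is random, with a bounded density that does not depend on $h$ and is supported in $\mathcal A\times\mathcal B$ for a compact box $\mathcal B\subset\mathbb R^n$.

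For example, $f=e^{-w}+|x|^2$ satisfies **B3**. It is also bounded below, as [1, Theorem 5.3] requires.

## 3. Discrete Sensitivities Separate Nearby Nodes

In this section we assume **B1**. We let $h$ be sufficiently small, $p\in P$, and $I$ any set admissible at $p$. All estimates are uniform in $p$ and $I$.

### 3.1. Error Estimates

Estimates of the following type are classical; see [4]. We include a proof because we need them without logarithmic factors.

LEMMA 3.1.

1. *$|W-u|\le Ch^2$ on $\Omega_h$.*
2. *$I$ contains every node with $\sigma\ge Ch$, and $\sigma\ge-Ch$ on $I$.*
3. *$|V^k-v^k|\le Ch$ on $\bar I$, and $|L_h(V^k-v^k)|\le Ch$ at the nodes of $I$ that are not cut.*
4. *$V_i\ge\kappa h$ for every $i\in I$ with $\sigma(i)\le d_0$.*

**Proof.** *Part 1.* At a node of $D_p$ we have $u=\tilde u$, and $u\le\tilde u$ on its stencil. Thus $L_hu+q_p\ge-Ch^2$ there, or $\ge-C$ if the node is cut.

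At a node $i\in\Lambda_p$ within distance $h$ of $\Gamma_p$,
$$u(i+he)\le\tfrac12q_p(i)h^2\,(e\cdot\nabla\sigma(i))_+^2+Ch^3 .$$
Summing over $e$ gives $L_hu+q_p\ge q_p/2-Ch>0$. At the other nodes of $\Lambda_p$, $L_hu+q_p=q_p>0$.

Therefore $u+CA^{-1}(h^2\mathbf 1+1_{\rm cut})$ belongs to the set whose least element is $W$. Lemma 2.2 gives $W\le u+Ch^2$. For the reverse bound, apply Lemma 2.2 to $u-W$ on $J=\{\sigma>h\}$, using $Y\ge0$ on $J$ and $u\le Ch^2$ at the remaining nodes.

*Part 2.* The first claim follows from part 1 and (2.3). Now let $i\in I$ with $\sigma(i)\le d_0$. Since $Y_i=0$,
$$\sum_e\big(W(i+he)-W(i)\big)=h^2q_p(i)\ge\kappa h^2 .$$
At some neighbor, $W$ is thus larger by at least $\kappa h^2/(2d)$. That neighbor lies in $I$, and we can repeat the step. By part 1 and (2.3), for any fixed $M$ we reach a node $i'$ with $\sigma(i')\ge Mh$ after a number of steps bounded in terms of $M$. Taking $M=1$ proves the second claim.

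*Part 3.* By part 2 and smoothness, $|\Delta v^k+g_k|\le Ch$ on $I$. This gives the bound on $L_h(V^k-v^k)$, and an $O(1)$ bound at cut nodes. A point of $\bar I\setminus I$ lies on $\partial\Omega$ or satisfies $|\sigma|\le Ch$. In both cases $V^k=0$ and $|v^k|\le Ch$. Apply Lemma 2.2 with both signs.

*Part 4.* Choose $M$ so large that part 3 gives $V(i')\ge h$ at the end of the path from part 2. Since $V\ge0$ and $L_hV>0$ on $I$, the value of $V$ at each node of the path is at least $1/(2d)$ times its value at the next. $\diamond$

**Definition (layer node).** A node $i$ is a layer node at $p$ if $0<W_i(p)\le h^2$.

By Lemma 3.1, every layer node satisfies
$$|\sigma(i,p)|\le Ch,\qquad \kappa h\le V_i\le Ch. \tag{3.1}$$

### 3.2. A Two-Point Estimate

At a layer node, the errors in $V^k$ and $V$ can be as large as $V$ itself. We show that they nearly cancel in the ratio $R^k$. Below, $B_r(i)$ is the closed ball of radius $r$ about $i$.

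LEMMA 3.2. *There are constants $\lambda,\epsilon_0\in(0,1/4)$ and $C_1$ with the following property. Let $i$ be a layer node and $h/\epsilon_0\le r\le\epsilon_0$. Suppose that*
$$|Z|\le1\ \text{on }\bar I\cap B_r(i),\qquad |Z|\le\epsilon_0\ \text{on }(\bar I\setminus I)\cap B_r(i),\qquad |L_hZ|\le\epsilon_0r^{-2}\ \text{on }I\cap B_{r-h}(i).$$
*Then $|Z-\mu V|\le\lambda$ on $\bar I\cap B_{\lambda r}(i)$ for some $\mu$ with $|\mu|\le C_1/r$.*

**Proof.** Let $z$ be harmonic in $\{|\xi|<1/2,\ \xi\cdot\nu>0\}$, bounded by one, and zero on the flat boundary. By odd reflection,
$$|\partial_\nu z(0)|\le C_d,\qquad |z(\xi)-\partial_\nu z(0)\,\xi\cdot\nu|\le C_d|\xi|^2\quad(|\xi|\le1/4). \tag{3.2}$$
Fix $\lambda<1/4$ with $C_d\lambda\le1/2$. Put $C_1=C_d/\min\partial_\nu v^0$, where the minimum is over $\Gamma_p$ and $p\in P$.

Suppose that the assertion fails along a sequence with $\epsilon_0\to0$. Rescale $B_r(i)$ to the unit ball $B_1$, so that the mesh width tends to zero. Along a subsequence, $\nabla\sigma(i)\to\nu$ and $\nabla v^0(i)\to\alpha\nu$ with $\alpha\ge C_d/C_1$. By Lemma 3.1, there are numbers $\epsilon\to0$ such that $\xi\cdot\nu\ge-\epsilon$ on $\bar I\cap B_1$, and $I$ contains all grid points of $B_1$ with $\xi\cdot\nu\ge\epsilon$. Moreover, $V/r-\alpha\,\xi\cdot\nu\to0$ uniformly on $\bar I\cap B_1$.

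Put $s=\xi\cdot\nu+\epsilon$, and let $\xi^\perp$ be the component of $\xi$ orthogonal to $\nu$. For $|\xi_0|\le1/2$ consider
$$\Psi(\xi)=\epsilon_0+C\big(|\xi^\perp-\xi_0^\perp|^2+d\,s(3-s)\big).$$
The stencil is exact on quadratics, so the rescaled operator maps $\Psi$ to $2C$. On $\bar I\cap B_1$ we have $\Psi\ge\epsilon_0$. If $C$ is large, we also have $\Psi\ge1$ on the part where $|\xi|\ge3/4$. The maximum principle on $I\cap B_{3/4}$ gives $|Z|\le\Psi$. Evaluating at $\xi=\xi_0$, we obtain
$$|Z|\le\epsilon_0+C(\xi\cdot\nu+\epsilon)\quad\text{on }\bar I\cap B_{1/2}. \tag{3.3}$$

On any closed cube inside the open half ball, $Z$ differs by $O(\epsilon_0)$ from a bounded discrete harmonic function. Such functions have subsequences that converge locally uniformly to harmonic functions [7]. Hence a subsequence of $Z$ converges locally uniformly in the open half ball to a harmonic $z$ with $|z|\le1$.

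By (3.3), $z$ vanishes on the flat boundary in $B_{1/2}$, and $Z-z\to0$ uniformly on $\bar I\cap B_{1/4}$, where $z$ is extended by odd reflection. By (3.2), the choice $\mu=\partial_\nu z(0)/(\alpha r)$ eventually satisfies the conclusion. This is a contradiction. $\diamond$

THEOREM 3.3. *Assume **B1**, and let $h$ be sufficiently small. For $1\le k\le m$ and any two layer nodes $i,j$,*
$$|R^k(i)-\rho^k(i)|\le Ch\log(1/h), \tag{3.4}$$
$$\big|\big(R^k(i)-R^k(j)\big)-\big(\rho^k(i)-\rho^k(j)\big)\big|\le Ch\log\big(2+|i-j|/h\big). \tag{3.5}$$

**Proof.** We may assume $\epsilon_0\le d_0$. Define
$$E_i=(V^k-v^k)-\rho^k(i)\,(V-v^0).$$
Near $i$, on $\bar I\setminus I$, we have $E_i=-(\rho^k-\rho^k(i))v^0$. By Lemma 3.1 there is a constant $C_2$ such that, within $B_r(i)$ for $r\le\epsilon_0$,
$$|E_i|\le C_2h\ \text{on }\bar I,\qquad |L_hE_i|\le C_2h\ \text{on }I,\qquad |E_i|\le C_2hr\ \text{on }\bar I\setminus I.$$

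Let $r_l=\lambda^lr_0$, where the constant $r_0$ is so small that $(1+C_1l)r_l\le\epsilon_0$ for all $l\ge0$. Put $C_3=C_2/r_0$, and let $l_*$ be the first index with $r_{l_*}<h/\epsilon_0$. We construct $\mu^i_0=0,\mu^i_1,\dots,\mu^i_{l_*}$ such that
$$|E_i-\mu^i_lV|\le C_3hr_l\ \text{ on }\bar I\cap B_{r_l}(i),\qquad |\mu^i_{l+1}-\mu^i_l|\le C_1C_3h. \tag{3.6}$$
The first inequality holds for $l=0$. Given $\mu_l^i$ with $l<l_*$, put $Z=(E_i-\mu^i_lV)/(C_3hr_l)$. Within $B_{r_l}(i)$, we have $|Z|\le r_0\le\epsilon_0$ on $\bar I\setminus I$. Since $L_hV=1$ on $I$, we also have $|L_hZ|\le(1+C_1l)/r_l\le\epsilon_0r_l^{-2}$ on $I$. Lemma 3.2 supplies $\mu$, and $\mu^i_{l+1}=\mu^i_l+C_3hr_l\mu$ completes the induction step.

Now $E_i(i)=V_i\,(R^k(i)-\rho^k(i))$. Use (3.6) at $l_*$ together with $V_i\ge\kappa h$, and then sum the increments. This gives
$$|R^k(i)-\rho^k(i)-\mu^i_l|\le Ch(1+l_*-l),\qquad 0\le l\le l_*. \tag{3.7}$$
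The case $l=0$ is (3.4), which also implies (3.5) when $|i-j|\ge r_0/2$.

Otherwise, let $l\le l_*$ be the largest index with $r_l\ge2|i-j|$. Then $l_*-l\le C\log(2+|i-j|/h)$. The set $I\cap B_{r_l/2}(i)$ contains a node at which $V\ge\kappa r_l$. Indeed, if $r_l/h$ exceeds a large constant, take the node nearest to $i+\frac14r_l\nabla\sigma(i)$, and otherwise take $i$. This node also lies in $B_{r_l}(j)$, and there
$$|E_i-E_j|=|\rho^k(i)-\rho^k(j)|\,|V-v^0|\le Chr_l .$$
Applying (3.6) for both centers gives $|\mu_l^i-\mu_l^j|\le Ch$. Together with (3.7), this proves (3.5). $\diamond$

## 4. The Smallest Positive Gap Has Order $h^{d+1}$

The result of this section concerns the discrete obstacle problem alone. Let
$$\operatorname{gap}_h(p)=\min\{W_i(p):W_i(p)>0\}.$$
We write $|\cdot|$ for the Lebesgue measure of a set.

THEOREM 4.1. *Assume **B1** and **B2**. There is a constant $C$ such that, for every $x\in X$ and $M>0$,*
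$$\limsup_{h\to0}\big|\{a\in\mathcal A:\operatorname{gap}_h(x,a)\le Mh^{d+1}\}\big|\le CM, \tag{4.1}$$
$$\limsup_{h\to0}\big|\{a\in\mathcal A:\operatorname{gap}_h(x,a)\ge Mh^{d+1}\}\big|\le C/M. \tag{4.2}$$

**Proof.** Put $\delta=Mh^d$, and let $h$ be so small that $\delta\le h$. A node with $0<W_i\le\delta h$ is then a layer node. By (3.1), for fixed $p'$ it satisfies these inequalities on a $t$-interval of length at most $C\delta$. Summing over the nodes proves (4.1).

For (4.2), it suffices by compactness to work in a neighborhood of a given $\bar p\in X\times\mathcal A$, with a constant independent of $x$ and $M$. We construct a weighted count $S_h$ of the nodes with $0<W_i<\delta h$, and we show that it is close in $L^2$ to a positive function.

*Localization.* Let $\bar\xi\in\Gamma_{\bar p}$ be the point given by **B2**. The map $\xi\mapsto(\sigma,\rho^1,\dots,\rho^m)(\xi,\bar p)$ has an injective differential at $\bar\xi$. Hence there are a closed ball $B$ about $\bar\xi$, a closed cube $Q\subset P$ about $\bar p$, and $\kappa_0>0$ with the following property. In every unit direction, one of these $m+1$ functions has a directional derivative of modulus at least $2\kappa_0$ throughout $B\times Q$. We may also assume $\partial_t\sigma\ge\kappa_0$ there.

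We say that a pair $\xi\ne\xi'$ in $B$ has *type $k\ge1$* if
$$|\rho^k(\xi,p)-\rho^k(\xi',p)|\ge\kappa_0|\xi-\xi'|\quad\text{for all }p\in Q .$$
It has *type $0$* if the same holds with $\sigma$ in place of $\rho^k$. Every pair has a type that is shared by all nearby pairs.

Shrink $B$ and choose a smaller concentric closed cube $Q_0$ with two properties.

- For $\xi\in B$ and $(t,p')\in Q_0$, the function $\sigma(\xi,\cdot,p')$ has a zero $T(\xi,p')$ in the middle half of the $t$-range of $Q$.
- In any $(t,a_k)$-plane, a graph over $a_k$ with Lipschitz constant $\|g_k\|_\infty$ that joins two points of $Q_0$ stays in $Q$.

The function $T$ is smooth and $\nabla_\xi T\neq0$. By (2.3), $\partial_{a_k}T=-\rho^k$ at $t=T$.

Choose smooth cutoffs $\eta(\xi)$ and $\varphi(p)$ with values in $[0,1]$, supported in the interiors of $B$ and $Q_0$, and equal to one near $\bar\xi$ and $\bar p$. From now on $x$ is fixed. For nodes $i\in B$ define
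$$H_i=\min\{W_i/(\delta h),1\},\qquad \chi_i=\partial_tH_i .$$
Apart from finitely many $t$ on each line, $\chi_i$ equals $V_i/(\delta h)$ where $0<W_i<\delta h$ and vanishes elsewhere. Thus $0\le\chi_i\le C/\delta$ on $Q$. By Lemma 3.1 and monotonicity, on each $t$-line that meets $Q_0$, the function $\chi_i$ is a probability density supported in $|t-T(i,p')|\le Ch$.

*A bound for pairs.* By (3.1) and (3.5), we can fix an integer $\ell$, independent of $M$, such that the following holds for nodes $i,j\in B$ with $|i-j|\ge\ell h$.

- If the pair has type $0$, then $i$ and $j$ are never both layer nodes at a point of $Q$.
- If it has type $k\ge1$ and both are layer nodes at $p\in Q$, then $|R^k(j)-R^k(i)|\ge\kappa_0|i-j|/2$. The sign of this difference depends neither on $p$ nor on the admissible set.

Consider the second case, and fix all parameters except $(t,a_k)$. We call the resulting section of $Q_0$ a *slice*. We claim that $(H_i,H_j)$ is injective on the part of the slice that it maps into $(0,1)^2$.

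The function $W_i$ vanishes for very negative $t$. Where positive, it increases strictly, and it does so without bound. A positive level set of $W_i$ in the plane is therefore a continuous piecewise affine graph over $a_k$. Its slope on each piece is $-R^k(i)$ for a set admissible on that piece. Between two points of the slice, the graph stays in $Q$. Along it, wherever $W_j>0$,
$$\frac{dW_j}{da_k}=V_j\,\big(R^k(j)-R^k(i)\big).$$
If the level of $W_i$ lies in $(0,\delta h)$, this derivative has one strict sign wherever $0<W_j<\delta h$. Thus $W_j$ crosses each value in $(0,\delta h)$ in one direction only, and so at most once. This proves the claim.

The Jacobian of $(H_i,H_j)$ is $\chi_i\chi_j\,(R^k(j)-R^k(i))$. The area formula gives
$$\iint_{\rm slice}\chi_i\chi_j\,|R^k(j)-R^k(i)|\,dt\,da_k\le1. \tag{4.3}$$
Consequently, for a pair of any type with $|i-j|\ge\ell h$,
$$\int\varphi\,\chi_i\chi_j\,da\le\frac{C}{|i-j|}. \tag{4.4}$$

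*The limit for a fixed pair.* Define $\chi^\epsilon_\xi=\epsilon^{-1}1_{\{0<t-T(\xi,p')<\epsilon\}}$. Let $\xi\neq\xi'$ be interior points of $B$, and let $i,j$ be the points of $\ell h\mathbb Z^d$ nearest to them. We claim that
$$\limsup_{h\to0}\int\varphi\,\chi_i\chi_j\,da\ \le\ \liminf_{\epsilon\to0}\int\varphi\,\chi^\epsilon_\xi\chi^\epsilon_{\xi'}\,da. \tag{4.5}$$
Choose a type shared by all pairs near $(\xi,\xi')$. For type $0$ the left side vanishes.

For type $k\ge1$, fix a slice. Let $\Theta$ be the maximum of $\varphi(p)/|\rho^k(\xi,p)-\rho^k(\xi',p)|$ over the points of the slice with $\sigma(\xi,p)=\sigma(\xi',p)=0$. Put $\Theta=0$ if there are none. By (3.1), the supports of $\chi_i\chi_j$ accumulate only at such points. By (3.4) and (4.3), the upper limit of the slice integral of $\varphi\chi_i\chi_j$ is therefore at most $\Theta$.

At a maximizing point, the map $(t,a_k)\mapsto(t-T(\xi,p'),\,t-T(\xi',p'))$ vanishes. Its Jacobian there has modulus $|\rho^k(\xi,p)-\rho^k(\xi',p)|>0$. By the inverse function theorem, the lower limit of the slice integral of $\varphi\chi^\epsilon_\xi\chi^\epsilon_{\xi'}$ is at least $\Theta$.

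Now integrate over the remaining coordinates. Fatou's lemma on the right, and its reverse form on the left, where (4.3) provides a bound, give (4.5).

*The second moment.* Put
$$S_h=(\ell h)^d\sum_{i\in\ell h\mathbb Z^d}\eta(i)\chi_i,\qquad S(t,p')=\int_{\{T(\cdot,p')=t\}}\frac{\eta}{|\nabla_\xi T|}\,d\mathcal H^{d-1}.$$
The function $S$ is continuous, and $S(\bar p)>0$. Each $\chi_i$ is a probability density in $t$ that concentrates at $T(i,p')$. Riemann sums and the coarea formula therefore give
$$\int\varphi\,S\,S_h\,da\to\int\varphi\,S^2\,da. \tag{4.6}$$

Next expand $\int\varphi S_h^2\,da$. Since $\chi_i\le C/\delta$, the diagonal terms contribute at most $Ch^d/\delta=C/M$.

The off-diagonal sum is the integral of a step function of $(\xi,\xi')$. By (4.4), this function is dominated by $C/|\xi-\xi'|$, which is locally integrable because $d\ge2$. The reverse Fatou lemma, (4.5), and Fatou's lemma bound the upper limit of the sum by
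$$\liminf_{\epsilon\to0}\int\varphi\Big(\int\eta(\xi)\chi^\epsilon_\xi\,d\xi\Big)^2da=\int\varphi\,S^2\,da .$$
The equality holds because the inner integral is the mean of $S(\cdot,p')$ over $(t-\epsilon,t)$. Combining these bounds with (4.6), we obtain
$$\limsup_{h\to0}\int\varphi\,(S_h-S)^2\,da\le C/M .$$
Near $\bar p$ we have $\varphi=1$ and $S\ge\kappa$. On the set where $\operatorname{gap}_h\ge\delta h$, we have $S_h=0$ almost everywhere. This proves (4.2). $\diamond$

## 5. The Relaxation Becomes Exact at $c$ of Order $h^{-d}$

We now return to the optimization problem. Put $r_i=-\partial_wf(i,x,w_i)$. By **B3**, $0<r_i\le G$ for a constant $G$. The KKT conditions of $(\text{OBST}_h(c))$ in the variables $y,w$ are
$$0\le y\ \perp\ cw-\pi\ge0,\qquad 0\le w\ \perp\ cy+A\pi-r\ge0, \tag{5.1}$$
where $-h^d\pi$ is the net multiplier of $y-Aw-q^h$.

LEMMA 5.1. *Under **B3**, the conditions (5.1) imply $0\le\pi\le C$ and $y_i+w_i>0$ for all $i$. If $c>C\gamma$, then $\zeta=0$ at every KKT point.*

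**Proof.** Where $\pi_i<0$, we have $y_i=0$ and hence $(A\pi)_i\ge r_i>0$. The maximum principle shows that there are no such nodes. Where $\pi_i>0$, we have $w_i>0$ and hence $(A\pi)_i\le G$. Lemma 2.2 gives $\pi\le C$.

If $y_i=w_i=0$, then $\pi_i=0$, so $(A\pi)_i\le0<r_i$. This contradicts (5.1). Finally, if $\zeta>0$, stationarity in $\zeta$ gives $c=\gamma h^d\|\pi\|_1\le C\gamma$. $\diamond$

The optimizer might select exceptional designs. The next lemma, whose second case is the usual Alexandrov–Bakelman–Pucci argument, shows that a random tilt prevents this. We let $\mathcal F$ range over the relatively open faces of $X$, including its interior. Each face carries its own Lebesgue measure, and a vertex has measure one.

LEMMA 5.2. *Let $\Phi:X\to\mathbb R$, and let $E\subset X$ be a Borel set. Define $\mathcal B_E\subset\mathcal B$ in either of the following situations.*

1. *Near each point of $E$, $\Phi$ is $C^2$ with Hessian norm at most $L$. The set $\mathcal B_E$ consists of the $b$ for which $\min_X(\Phi(x)-b^Tx)$ has a stationary point in $E$.*
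2. *The function $\Phi-L|x|^2/2$ is concave. The set $\mathcal B_E$ consists of the $b$ for which the same problem has a local minimizer in $E$.*

*Then $|\mathcal B_E|\le C\sum_{\mathcal F}|E\cap\mathcal F|$, where $C$ depends only on $L$, $n$, and $\mathcal B$.*

**Proof.** If the point in question lies in $\mathcal F$, then the components of $b$ along $\mathcal F$ equal the gradient of $\Phi|_{\mathcal F}$ there. The other components range over a bounded set. It thus suffices to split the relevant points of $E\cap\mathcal F$ into countably many disjoint Borel sets on which this gradient is $L$-Lipschitz. In case 1 this is immediate.

In case 2, work within $\mathcal F$. Consider the points at which $\Phi$ has an affine lower support on a ball of radius $\epsilon$ contained in $\mathcal F$. At these points $\Phi$ is differentiable. Let $x,x'$ be two of them, with gradients $b,b'$ and distance $\varrho\le\epsilon/2$. For $|z-x'|=\varrho$,
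$$\Phi(x)+b^T(z-x)\le\Phi(z)\le\Phi(x)+b^T(x'-x)+b'^T(z-x')+L\varrho^2 .$$
Hence $|b-b'|\le L\varrho$. Taking $\epsilon=1,\frac12,\frac13,\dots$ and subdividing gives the required sets. $\diamond$

THEOREM 5.3. *Assume **B1**–**B4**. There is a constant $C$ such that the following hold for every $s>0$.*

1. $\displaystyle\limsup_{h\to0}\ \mathbb P\big[\,(\mathrm{OBST}_h(c))\text{ has a feasible KKT point for some }c\le sh^{-d}\,\big]\le Cs.$
2. *For every $h\le1$,* $\ \mathbb P\big[\,(\mathrm{OBST}_h(sh^{-d}))\text{ has a local minimizer that is not feasible}\,\big]\le C/s.$

*Part 2 does not require **B1** or **B2**.*

**Proof.** The events used below are projections of Borel sets and hence are Lebesgue measurable.

*Part 1.* At a feasible KKT point, $(y,w)=(Y,W)$, and $Y+W>0$ by Lemma 5.1. Let $I=\{W>0\}$. From (5.1), $\pi=0$ outside $I$ and $A\pi=r$ on $I$. Since $W$ is bounded, $r\ge\kappa$. Therefore
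$$cW\ge\pi\ge\kappa V. \tag{5.2}$$
By (3.1), every layer node has $W_i\ge\kappa_1h/c$ for a constant $\kappa_1>0$. For small $h$, the design consequently lies in
$$E_a=\{x\in X:\ Y+W>0,\ \operatorname{gap}_h(x,a)\ge(\kappa_1/s)\,h^{d+1}\}.$$

Near a point of $E_a$, the map $W$ is affine in $x$, and Lemma 2.2 bounds the entries of its derivative. Thus $\Phi(x)=h^d\sum_if(i,x,W_i(x,a))$ is $C^2$ there, with a Hessian bound independent of $h$. At the KKT point,
$$\nabla\Phi=h^d\Big(\sum_i\nabla_xf+(\partial_xq^h)^T\pi\Big).$$
The KKT condition in $x$ therefore says that $x$ is stationary for $\Phi(x)-b^Tx$ on $X$. By Lemma 5.2, **B4**, and Fubini's theorem, the probability in question is at most
$$C\sum_{\mathcal F}\int_{\mathcal F}\big|\{a\in\mathcal A:x\in E_a\}\big|\,dx. \tag{5.3}$$
Apply (4.2) with $M=\kappa_1/s$, and then the reverse Fatou lemma.

*Part 2.* Let $c=sh^{-d}$. We may assume that $s$ exceeds a large constant, so that $\zeta=0$ at all local minimizers by Lemma 5.1. For fixed $a$, define
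$$\Phi_c(x)=\min\Big\{h^d\sum_if(i,x,w_i)+ch^dy^Tw:\ y=Aw+q^h(x,a),\ y,w\ge0\Big\}. \tag{5.4}$$
After substituting for $y$, this problem is strictly convex and coercive in $w$. Its unique minimizer is characterized by (5.1).

We first show that $\Phi_c-L|x|^2/2$ is concave for some $L$ independent of $c$ and $h$. Let $(y,w)$ be the minimizer at $x$, and let $J=\{y=0\}$. By Lemma 5.1, $w>0$ on $J$. For $x'$ near $x$, solve the state equation with $y'=0$ on $J$ and $w'=w$ outside $J$.

The resulting pair is nonnegative and affine in $x'$, and Lemma 2.2 bounds the entries of $\partial w'/\partial x'$. The penalty $y'^Tw'=\sum_{i\notin J}y_i'w_i$ is *affine* in $x'$. Hence $\Phi_c$ is touched from above at $x$ by a $C^2$ function with Hessian norm at most $L$.

Together with coercivity and uniqueness, this shows that $\Phi_c$ and the minimizer in (5.4) are continuous. The same argument gives continuity jointly in $(x,a)$. A continuous function with a local affine upper support at every point is concave, which proves the assertion. Continuity of the minimizer also shows that the design of any local minimizer of $(\text{OBST}_h(c))$ locally minimizes $\Phi_c(x)-b^Tx$.

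Next let $\tau=G/c$. Let $E_a$ now be the set of designs for which $\{W>0\}$ differs at $(t-\tau,p')$ and $(t+\tau,p')$. Suppose that $x\notin E_a$, and let $I$ be the common set. Nonnegativity of $W$ at $t-\tau$ and of $Y$ at $t+\tau$ gives
$$cW\ge GV,\qquad cY\ge G(\mathbf 1-AV).$$
Evaluate $r$ at $W$, and let $\pi$ equal $A_{II}^{-1}r_I$ on $I$ and zero elsewhere. Then $0\le\pi\le GV$. Outside $I$, the signs of the entries of $A$ give $r-A\pi\le G(\mathbf 1-AV)$. Thus $(Y,W,\pi)$ satisfies (5.1), and the minimizer in (5.4) is $(Y,W)$.

A local minimizer that is not feasible must therefore have its design in $E_a$. By Lemma 5.2, the probability of this event is again bounded by (5.3). On each $t$-line, the set $\{W>0\}$ is nondecreasing, so it changes at most $Ch^{-d}$ times. Hence $|\{a:x\in E_a\}|\le C\tau h^{-d}\le C/s$. $\diamond$

COROLLARY 5.4. *Assume **B1**–**B4**, and fix $c_0>0$ and $K>1$. Starting from $c=c_0$, compute any local minimizer of $(\mathrm{OBST}_h(c))$, and replace $c$ by $Kc$ until that minimizer is feasible. For every $z>0$, the number $U_h$ of updates satisfies*
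$$|U_h-d\log_K(1/h)|\le z$$
*outside an event of probability at most $CK^{-z}+o(1)$ as $h\to0$. Here $C$ also depends on $c_0$ and $K$.*

**Proof.** Apply part 1 of Theorem 5.3 with $s=c_0K^{-z}$. Apply part 2 to the value of $c$ after $\lfloor d\log_K(1/h)+z\rfloor$ updates. $\diamond$

The lower bound on the number of updates also holds for the inexact algorithm in [1, Table 2.1], whenever its iterates have an accumulation point. If that algorithm makes finitely many updates, the accumulation point is a feasible KKT point of the last subproblem [1, proof of Theorem 2.7].

The size of $c$ depends on how the penalty is normalized. To obtain a comparison that does not, we estimate the parameter needed for an accurate optimal value.

THEOREM 5.5. *Assume **B1** and **B3**, and let $\gamma=0$. For all small $h$, all $c\ge C$, and all $(a,b)\in\mathcal A\times\mathbb R^n$, the optimal values of $(\mathrm{OBST}_h)$ and $(\mathrm{OBST}_h(c))$ differ by at most $C(c^{-2}+h^2)$.*

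**Proof.** Fix $x$, and let $\tau=G/c$. Let $(Y^\pm,W^\pm)$ solve (2.4) at $(t\pm\tau,p')$. Put $Z=W^+-W^-$ and $\overline W=(W^++W^-)/2$. Since $AZ=Y^+-Y^-+2\tau\mathbf 1$, complementarity gives $Z^TAZ\le2\tau\mathbf 1^TZ$. Also $(Y^+)^TW^-=0$, because $0\le W^-\le W^+$. For any $y=Aw+q^h\ge0$ with $w\ge0$, it follows that
$$\begin{aligned}y^Tw&\ge(y-Y^+)^T(w-W^-)=(w-W^+)^TA(w-W^-)+\tau\mathbf 1^T(w-W^-)\\&\ge-\tfrac14Z^TAZ+\tau\mathbf 1^T(w-W^-)\ge\tau\mathbf 1^T(w-\overline W).\end{aligned}$$
Because $w\ge W$ and $\partial_wf\ge-G$, we obtain
$$f_h(x,w)+ch^dy^Tw\ge f_h(x,W)-Gh^d\,\mathbf 1^T(\overline W-W).$$
The function $u$ equals $\sigma_+^2\omega$ near $\Gamma_p$, so its derivative in $t$ is Lipschitz continuous. Lemma 3.1 then gives $\overline W-W\le C(\tau^2+h^2)$. Minimize over $x$, and note that the relaxed value never exceeds the original one. $\diamond$

Exactness thus requires a parameter about $h^{1-d}$ times larger than one that already gives an $O(h^2)$ error in the optimal value.

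Some sign condition on the objective is necessary in Theorem 5.3. Suppose that $f$ is convex and nondecreasing in $w$, and that $\gamma=0$. The least element $W$ then solves (5.4) for every $c>0$, so all local minimizers are feasible.

## 6. Problems That Satisfy the Assumptions

We show that **B2** does not restrict the unperturbed problem.

THEOREM 6.1. *Suppose that the condition in **B1** holds at $a=0$ for every $x\in X$. Let $g_0,\dots,g_m$ be the monomials up to a sufficiently high degree. Then **B1** and **B2** hold for every sufficiently small box $\mathcal A$ about the origin.*

**Proof.** Fix $x$, and let $p=(x,0)$. The loads $-\Delta(\xi_kv^0)$, $k=1,\dots,d$, produce the ratios $\xi_k$ in (2.2). These ratios define an immersion of $\Gamma_p$. Approximate the loads by polynomials in $C^1(\overline{D_p})$. By Schauder estimates the ratios change little in $C^1(\Gamma_p)$, so they still define an immersion.

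The ratios depend linearly on the loads. Hence the monomials up to some degree satisfy the condition in **B2** at $(x,0)$. By Lemma 2.1, this condition is open in $p$. Compactness of $X$ gives a common degree, and then a neighborhood of $X\times\{0\}$ on which both conditions hold. $\diamond$

For a concrete example, let $\Omega$ be the unit ball, $\psi_x=1$, and $\bar q_x=x\in[3d,4d]$. At $a=0$ the contact set is a concentric ball of positive radius. Take $g_k=\xi_k$ for $k=1,\dots,d$. By symmetry, $\rho^k$ is a constant multiple of $\xi_k$. Hopf's lemma on the half annulus $\{\xi_k>0\}$ shows that the constant is positive. With $f=e^{-w}+x^2$, Theorem 5.3 therefore applies under an arbitrarily small random affine load and random tilt.

## 7. Conclusions

For the randomly perturbed obstacle problems described by **B1**–**B4**, the finite penalty alternative of [1, Theorem 2.7] cannot be made uniform in the mesh. The relaxation becomes exact at $c$ of order $h^{-d}$ (Theorem 5.3). An elastic mode that computes local minimizers makes $d\log_K(1/h)+O(1)$ updates in probability (Corollary 5.4). The cause is a smallest positive gap of order $h^{d+1}$ (Theorem 4.1), which occurs even though the continuous free boundary is smooth and the contact pressure is positive.

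The sharp rate is a probabilistic statement. For an individual problem satisfying **B1** and **B3**, inequality (5.2) and Lemma 3.1 give only $c\ge\kappa/h$ at feasible KKT points. We have not treated unstructured meshes, operators that depend on the design, or objectives whose derivative in the gap changes sign.
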